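\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MST}{\mathrm{MST}}

\title{Lower Bounds for Partitioning Christofides-Type Tours\\ in the Capacitated Arc Routing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the equal-demand Capacitated Arc Routing Problem (CARP) with vehicle capacity $k$, Zhao and Xiao proved in 2025 that Jansen's algorithm and a two-tour variant of it have ratio at most $\frac52-\frac1{\sqrt{8k}}+O(\frac1k)$. We show that the saving of order $1/\sqrt k$ can at most be doubled. With worst-case tie-breaking, both ratios lie between $\frac52-\frac1{\sqrt{2k}}$ and $\frac52-\frac1{2\sqrt k}$, up to $O(\frac1k)$, and both are exactly $\frac73-\frac4{3k}$ for $3\le k\le7$. For large $k$, a lower bound of $\frac52-\frac1{\sqrt k}-O(\frac1k)$ holds under every tie-breaking rule, even if the tour is partitioned optimally and each route is then reoptimized. For unit-demand vehicle routing, we show that the known bound for iterated partitioning of the Christofides tour is attained for every $k\ge3$, again with worst-case tie-breaking.
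\end{abstract}

\section{Introduction}
In the \textsc{Capacitated Arc Routing Problem} (CARP) of \citet{GW}, vehicles of capacity $k$ leave a depot, serve prescribed edges of a graph, and return. The prescribed edges are the \emph{customers}, and the total distance traveled is to be minimized. We consider the \emph{equal-demand} case, in which a vehicle serves at most $k$ customers. If all customers have length zero, this is the unit-demand \textsc{Capacitated Vehicle Routing Problem} (CVRP). Without the capacity, it is the \textsc{Rural Postman Problem} (RPP).

The classical method for CARP and CVRP builds one tour through all customers from a spanning tree and a matching, and cuts this tour into routes. Its standard analysis gives the ratio $\frac52-\frac{3}{2k}$. \citet{ZXa,ZXb} showed that the estimates in that analysis cannot all be tight together, and obtained $\frac52-\Theta(\frac1{\sqrt k})$. We ask how much more any analysis of these algorithms can gain.

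\subsection{Related work}
Iterated tour partitioning for CVRP is due to \citet{HR} and \citet{AG}. \citet{J} extended it to CARP, using the RPP version \citep{F} of the algorithm of \citet{C}. \citet{W} replaced the fixed partitions by an optimal one, found by dynamic programming.

To state the later bounds, define
\begin{align*}
R_\beta(k)&=\frac{5k-3}{2k}-\min_{l\in\mathbb Z_{\ge1}}\frac{\beta\, l(l-1)+k-1}{2k(4l-1)}=\frac52-\frac{\sqrt\beta}{4\sqrt k}+O\Big(\frac1k\Big),\qquad \beta\in\{2,4,8\},\\
R^{V}(k)&=\frac{5k-3}{2k}-\min_{l\in\mathbb Z_{\ge1}}\frac{2l(l-1)+k-1}{2kl}=\frac52-\sqrt{\frac2k}+O\Big(\frac1k\Big).
\end{align*}
\citet{ZXb} proved the ratio $R^V(k)$ for CVRP. For CARP, \citet{ZXa} proved the ratio $R_2(k)$ for an algorithm that partitions the cheaper of two RPP tours, and also for Jansen's algorithm itself.

Other tours give better ratios. \citet{BTV} broke the bound $\frac52$ for CVRP, and \citet{L} broke the bound $\frac32$ for RPP. Most recently, \citet{ZXc} obtained the ratio $2$ for CVRP and equal-demand CARP with a tour computed by weighted matroid parity. Their matching lower bounds concern stochastic demands. Our results are about the simpler $O(n^3)$-time algorithms above. They do not improve the ratio $2$.

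The closest lower bounds treat the two steps of the method separately. \citet{CN} showed that the analysis of Christofides' algorithm is tight. \citet{LS} showed that $2-\frac1k$ is tight for iterated partitioning of an \emph{optimal} tour. Such examples do not combine automatically, as the bounds $R_2$ and $R^V$ show. In graphic metrics, the two steps together even have ratio at most $2$ \citep{MZ}. We know of no earlier instances on which their ratio tends to $\frac52$.

\subsection{Our results}
Unless stated otherwise, the ratio of an algorithm is its worst case over all instances and all choices that it leaves open.

First, for every $k\ge3$, the ratios of Jansen's algorithm and of the two-tour algorithm lie between $R_8(k)$ and $R_4(k)$ (Theorems~\ref{lower} and~\ref{upper}). These bounds coincide for $3\le k\le7$, and a gap remains for $k\ge8$. It follows that $R_2(k)$ is the true ratio for $k=3,4$ and for no larger $k$. Table~\ref{tab} lists some values.

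\begin{table}[ht]
\centering\small
\begin{tabular}{lccccccc}
\hline
$k$&3&4&5&6&7&8&100\\\hline
Previous upper bound $R_2$&1.889&2.000&2.086&2.143&2.184&2.214&2.451\\
Our upper bound $R_4$&\bf1.889&\bf2.000&\bf2.067&\bf2.111&\bf2.143&2.179&2.438\\
Our lower bound $R_8$&\bf1.889&\bf2.000&\bf2.067&\bf2.111&\bf2.143&2.167&2.420\\\hline
\end{tabular}
\caption{Bounds on the ratio of both CARP algorithms, rounded. Matching bounds are in bold.}\label{tab}
\end{table}

Second, the order $1/\sqrt k$ does not depend on bad ties or a rigid partition. For large $k$, we give an instance on which every execution of either algorithm has ratio at least $\frac52-\frac1{\sqrt k}-O(\frac1k)$, even after optimal partitioning and exact reoptimization of each route (Theorem~\ref{robust}). For the Christofides-type tour alone, the bound is $\frac52-\frac1{\sqrt{2k}}-O(\frac1k)$.

Third, on CVRP instances, iterated partitioning of the Christofides tour has ratio exactly $R^V(k)$ for every $k\ge3$ (Theorem~\ref{cvrp}). Since $R^V(k)<R_8(k)$, this algorithm is strictly worse for arc routing than for vehicle routing at every such capacity.

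\section{Preliminary}
We use the model of \citet{ZXa}, with $k\ge3$ and $[t]=\{1,\dots,t\}$. An instance is a complete graph on $V\cup\{v_0\}$ with symmetric costs $c\ge0$ that obey the triangle inequality. The depot is $v_0$, and the customers form a perfect matching $E^*$ of $V$. A \emph{route} is a cycle $(v_0,x_1,y_1,\dots,x_t,y_t,v_0)$ with $x_jy_j\in E^*$ and $1\le t\le k$. Its other $t+1$ edges are \emph{deadheading} edges. A solution is a set of routes containing each customer once, and $\OPT$ is the least cost of a solution. An \emph{RPP tour} is a cycle of the same form containing all customers. Put
\[
h(v)=c(v_0,v),\qquad \delta(xy)=\tfrac12\big(h(x)+c(x,y)+h(y)\big),\qquad \delta(E^*)=\sum_{e\in E^*}\delta(e).
\]

We describe examples by \emph{networks}, that is, connected graphs with edge lengths at least $1$ and a depot node $o$. A customer is an edge of the network or a \emph{point customer} at a node. Each customer gets two private vertices, located at its ends, and $v_0$ is located at $o$. Costs are shortest-path distances, which we also denote by $c$. Thus a \emph{node} may hold several \emph{vertices}. An edge between two vertices at the same node is \emph{null}. A CVRP instance has only point customers.

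The next two lemmas bound the cost of a matching.

\begin{lemma}\label{weights}
Let $X$ be a set of vertices. Let $\pi\ge0$ be a function on the nodes that vanishes at every node holding an even number of vertices of $X$. If $c(p,q)\ge\pi(p)+\pi(q)$ for all distinct nodes $p,q$, then every perfect matching of $X$ costs at least $\sum_p\pi(p)$.
\end{lemma}
\begin{proof}
Some matching edge leaves each node $p$ with $\pi(p)>0$.
\end{proof}

\begin{lemma}[\citealp{EJ}]\label{join}
Let $T^*$ be a spanning tree. Let $x\ge0$ be a vector on the edges with value at least $1$ on every cut that contains an odd number of edges of $T^*$. Then the odd-degree vertices of $T^*$ have a perfect matching of cost at most $\sum_ec(e)x_e$.
\end{lemma}

We also need to locate the minima in $R_\beta$ and $R^V$. For $l\ge2$, the $l$-th term in the minimum for $R_\beta$ is smaller than the first if and only if $3\beta l<4(k-1)$. Hence
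\begin{equation}\label{small}
R_\beta(k)=\frac73-\frac4{3k}\qquad\text{for }k\le1+\frac{3\beta}2,
\end{equation}
and $l=1$ is not a minimizer for larger $k$. For $R^V$, the corresponding condition is $2l<k-1$. In particular, both $R_8$ and $R^V$ have a minimizer with $2l\le k$.

\section{The Algorithms}
\subsection{The tour partition algorithm}
Let $H=(v_0,x_1,y_1,\dots,x_m,y_m,v_0)$ be an RPP tour. Returning to the depot after the $j$-th customer adds the cost
\[
\gamma_j=h(y_j)+h(x_{j+1})-c(y_j,x_{j+1})\quad(j<m),\qquad\gamma_m=0.
\]
Jansen's partitioning procedure, JITP, outputs the cheapest of $k$ candidates. The $i$-th candidate returns to the depot after every customer $j\equiv i\pmod k$. The first part of the next lemma is due to \citet{J}.

\begin{lemma}\label{jitp}
The output of JITP costs at most $\frac2k\delta(E^*)+\frac{k-1}kc(H)$. Equality holds if $m=k(2k+1)$ and the sequence $\gamma_1,\dots,\gamma_m$ has period $2k+1$.
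\end{lemma}
\begin{proof}
Since $\sum_j\gamma_j=2\delta(E^*)-c(H)$, the bound is the average cost of the candidates. In the periodic case, $k$ and $2k+1$ are coprime, so each candidate uses each position of the period once. All candidates then have the same cost.
\end{proof}

\subsection{The two RPP tours}
For the tour $H_1$, take a cheapest spanning tree $T^*$ containing $E^*$, and let $\MST$ be its cost. Add a cheapest perfect matching $M^*$ of its odd-degree vertices.

For the tour $H_2$, take a cheapest perfect matching $M$ of $V$, which may contain second copies of customers. Let $F$ be a cheapest edge set that makes $E^*\cup M$ connected on $V\cup\{v_0\}$, found by Kruskal's algorithm. Add two copies of $F$ to $E^*\cup M$.

In both cases the result is an Eulerian multigraph. Follow an Euler tour from $v_0$, serve each customer on one of its traversals, and shortcut between consecutive customers. A \emph{run} is one way to make all these choices. \emph{Jansen's algorithm} applies JITP to $H_1$. The \emph{two-tour algorithm} of \citet{ZXa} applies it to the cheaper of $H_1$ and $H_2$.

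An execution of Christofides' algorithm on a CVRP instance with one vertex per customer is also a run for $H_1$. To see this, split each customer vertex in two. Give one copy the edge by which the Euler tour leaves at the retained visit, and give the other copy the remaining edges.

\section{Performance Analysis}
\subsection{The lower bound}
Our example combines two kinds of routes. The first has no deadheading cost, so the spanning tree saves nothing on it. The second supplies tree edges that make the nodes of the first odd.

\begin{theorem}\label{lower}
For every $k\ge3$, there is an instance on a planar network, and a run with $H_1=H_2$, for which JITP outputs a solution of cost at least $R_8(k)\cdot\OPT$.
\end{theorem}
\begin{proof}
Fix a minimizer $l$ for $R_8(k)$ with $2l\le k$. A \emph{ladder} consists of the following edges.
\begin{itemize}
\item An inner cycle $o,a_1,\dots,a_{2l-1},o$. Its two edges at $o$ have length $1$, and the others have length $2$. For $l=1$, it is a pair of parallel edges.
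\item An outer cycle $o,b_1,\dots,b_{4l-1},o$ of unit edges.
\item Unit edges $a_ib_{2i}$ for $i\in[2l-1]$.
\end{itemize}
The customers are the $2l$ inner edges, the edges $b_{2i-1}b_{2i}$ for $1\le i\le l$, and the edges $b_{2i}b_{2i+1}$ for $l\le i\le2l-1$. There are also $k-2l$ point customers at each of $a_l$ and $b_{2l}$, and one at $o$. A ladder thus has $2k+1$ customers. The network consists of $k$ ladders that share only $o$, and it is planar. We make the same choices in every ladder.

\textbf{The optimum and $\delta(E^*)$.} Each of the two cycles can be served as one route with $k$ customers, and the customers at $o$ can be served for free. Hence $\OPT\le k(8l-2)$.

We have $h(a_i)=2\min\{i,2l-i\}-1$ and $h(b_j)=\min\{j,4l-j\}$. Indeed, these values are attained along the cycles, and they change along each edge by at most its length. Along a customer edge they change by exactly its length. So each customer edge $e$ is a shortest path, and $\delta(e)$ is the larger value of $h$ at its ends. Therefore
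\begin{equation}\label{ladderdelta}
\frac{\delta(E^*)}k=2\sum_{i=1}^l\big((2i-1)+2i\big)+(k-2l)(4l-1)=k(4l-1)-4l(l-1).
\end{equation}

\textbf{A cycle cover.} Let $Z$ be the cycle that starts at $v_0$ and visits the ladders in turn. In each ladder it serves the customer at $o$, and then all customers on the inner cycle in order. All its deadheading edges are null. Let $f_0$ be its last edge.

For $i\in[2l-1]\setminus\{l\}$, let the cycle $Q_i$ consist of the customer incident with $b_{2i}$ and a parallel deadheading edge $f_i$. Let $Q_l$ be the cycle that serves the point customers at $b_{2l}$, serves $b_{2l}b_{2l-1}$, takes an edge $f_l$ to $b_{2l+1}$, serves $b_{2l+1}b_{2l}$, and closes with a null edge. Together, $Z$ and the cycles $Q_i$ of all ladders cover each vertex once.

Choose a vertex $p_i$ of $Z$ at $a_i$ and a vertex $q_i$ of $Q_i$ at $b_{2i}$. For $i\ne l$, let $q_i'$ be the other vertex of $Q_i$.

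\textbf{The tour $H_1$.} Delete $f_0$ and all edges $f_i$ from the cycles, and add all edges $p_iq_i$. This gives a spanning tree $T^*$ containing $E^*$. It is a cheapest one, because contracting the customers and null edges leaves $1+k(2l-1)$ components at mutual distance at least $1$.

The odd-degree vertices of $T^*$ are matched by $f_0$ and, in each ladder, by
\[
p_iq_i'\ \ (i\ne l),\qquad p_lq_l,\qquad f_l .
\]
These edges cost at most $2(2l-2)+1+2=4l-1$ per ladder. Let $\pi=1$ on the nodes $a_i$ and on the nodes $b_j$ with $j$ odd, and let $\pi=0$ elsewhere. There are $4l-1$ such nodes per ladder. Each holds exactly one odd-degree vertex, and no two are joined by a unit edge. By Lemma~\ref{weights}, the matching is a cheapest one and costs exactly $4l-1$ per ladder.

The Euler tour follows $Z$ and makes an excursion at each $p_i$. For $i\ne l$, the excursion is $p_i,q_i,q_i',p_i$ and costs $4$. For $i=l$, it goes to $q_l$, around $Q_l$, and back to $p_l$, and costs $6$. Between consecutive customers there is at most one non-null edge, so shortcutting saves nothing. Thus
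\begin{equation}\label{laddertour}
\frac{c(H_1)}k=(4l-2)+4(2l-2)+6=12l-4.
\end{equation}

\textbf{The tour $H_2$.} Skip $v_0$ in $Z$. Let $M$ consist of the deadheading edges of this shortened cycle and of all cycles $Q_i$. Then $M$ is a perfect matching of $V$ and costs $2l$ per ladder. It is a cheapest one by Lemma~\ref{weights}, applied with $\pi=1$ on the nodes $b_j$ with $j$ odd.

Kruskal's algorithm may choose $F$ to be the first edge of $Z$, which is null, together with the unit edges $p_iq_i$. Use the same excursions as before, except that for $i\ne l$ the tour returns along $q_i',q_i,p_i$. The customers are served in the same order and direction, so $H_2=H_1$.

\textbf{The partition.} The part of the tour in each ladder begins with a customer at $o$. Hence $\gamma_j=0$ between ladders, and the sequence $(\gamma_j)$ has period $2k+1$. By Lemma~\ref{jitp}, (\ref{ladderdelta}) and (\ref{laddertour}), the ratio is at least
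\[
\frac{\frac2k\big(k(4l-1)-4l(l-1)\big)+\frac{k-1}k(12l-4)}{8l-2}
=\frac{5k-3}{2k}-\frac{8l(l-1)+k-1}{2k(4l-1)}=R_8(k).\qedhere
\]
\end{proof}

\subsection{The upper bound}
In the worst case of the analysis of \citet{ZXa}, all the customer length of a route lies in its first and last customers. We show that a long customer has only a limited effect on the cost of $M^*$.

Fix an optimal solution $\mathcal T^*$. For $T\in\mathcal T^*$, let $\varepsilon_T$ be the largest cost of a deadheading edge of $T$. Define
\[
A_T=\sum_{e\in E(T)}\min\{c(e),\varepsilon_T\},\qquad A=\sum_{T\in\mathcal T^*}A_T,\qquad\varepsilon=\sum_{T\in\mathcal T^*}\varepsilon_T .
\]
Deleting a longest deadheading edge from each route leaves a spanning tree containing $E^*$, so
\begin{equation}\label{mst}
\MST\le\OPT-\varepsilon .
\end{equation}

The next proof follows the polyhedral analysis of \citet{Wo}. The idea of separately repairing cuts with a single tree edge comes from work on the path TSP \citep{AKS,SZ}.

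\begin{lemma}\label{matching}
In every run, $c(M^*)\le\min\big\{\frac12\OPT,\ \frac14\OPT+\frac12(A-\varepsilon)\big\}$.
\end{lemma}
\begin{proof}
Let $\chi$ denote incidence vectors. The routes of $\mathcal T^*$ cross each cut a positive even number of times. Lemma~\ref{join} with $x=\frac12\chi(\mathcal T^*)$ gives the first bound.

Let $e$ be a customer of the route $T$, and consider the cut between the two components of $T^*-e$. The cycle $T$ has another edge $f$ in this cut. Since $f\notin T^*$, it is a deadheading edge. Let $g(e)$ be the cheaper of $e$ and $f$. Then $g(e)$ lies in the cut and costs at most $\min\{c(e),\varepsilon_T\}$. With $E'=E(T^*)\setminus E^*$, put
\[
x=\frac14\chi(\mathcal T^*)+\frac12\chi(E')+\frac12\sum_{e\in E^*}\chi(g(e)).
\]

Consider a cut with an odd number of tree edges. If $\mathcal T^*$ crosses it at least four times, the first term contributes at least $1$. Otherwise $\mathcal T^*$ crosses it twice, and the first term contributes $\frac12$. If the cut meets $E'$, the second term supplies the rest. If it does not, all its tree edges are customers. Their number is odd and at most two, so there is exactly one, say $e$. The cut is then the one defined by $T^*-e$, and it contains $g(e)$. Thus Lemma~\ref{join} applies to $x$.

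Let $D=\OPT-c(E^*)$ be the deadheading cost of $\mathcal T^*$. By (\ref{mst}), $c(E')\le D-\varepsilon$. By the definition of $A$, $\sum_ec(g(e))\le A-D$. The second bound follows.
\end{proof}

As in \citet{ZXa}, we bound $\delta(E^*)$ by pairing customers from the two ends of a route. Write $y^+=\max\{y,0\}$.

\begin{lemma}\label{radial}
We have $\delta(E^*)\le\frac k2\OPT-\sum_{i\ge1}(A-4i\varepsilon)^+$.
\end{lemma}
\begin{proof}
Let $T\in\mathcal T^*$ serve $e_1,\dots,e_t$ in this order. By the triangle inequality, $\delta(e_i)$ is at most the cost of the first $2i$ edges of $T$, and $\delta(e_{t+1-i})$ is at most the cost of the last $2i$ edges. If $2i\le t$, these $4i$ edges are distinct and contribute at most $4i\varepsilon_T$ to $A_T$. Hence
\[
\delta(e_i)+\delta(e_{t+1-i})\le c(T)-(A_T-4i\varepsilon_T)^+ .
\]
If $2i>t$, then $A_T\le(2t+1)\varepsilon_T\le4i\varepsilon_T$. An unpaired middle customer $e$ has $\delta(e)\le\frac12c(T)$. Since $t\le k$, we obtain
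\[
\sum_{i=1}^t\delta(e_i)\le\frac k2c(T)-\sum_{i\ge1}(A_T-4i\varepsilon_T)^+ .
\]
Now sum over $T$, using that $y\mapsto y^+$ is subadditive.
\end{proof}

\begin{theorem}\label{upper}
For every $k\ge3$, every run of Jansen's algorithm or of the two-tour algorithm outputs a solution of cost at most $R_4(k)\cdot\OPT$.
\end{theorem}
\begin{proof}
Let $\sigma=\min_{l\in\mathbb Z_{\ge1}}\frac{4l(l-1)+k-1}{4l-1}$ and $\theta=\frac\sigma{k-1}$. Taking $l=1$ shows that $\theta\le\frac13$. Averaging the bounds of Lemma~\ref{matching} with weights $1-2\theta$ and $2\theta$ gives
\[
c(M^*)\le\frac{1-\theta}2\OPT+\theta(A-\varepsilon).
\]
Both algorithms partition a tour of cost at most $\MST+c(M^*)$. By (\ref{mst}) and Lemmas~\ref{jitp} and~\ref{radial}, the output $\mathcal T$ satisfies
\[
2k\,c(\mathcal T)\le4\delta(E^*)+2(k-1)\big(\OPT-\varepsilon+c(M^*)\big)\le(5k-3-\sigma)\OPT+2\varphi(A),
\]
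where
\[
\varphi(y)=\sigma(y-\varepsilon)-(k-1)\varepsilon-2\sum_{i\ge1}(y-4i\varepsilon)^+ .
\]
It remains to show that $\varphi(A)\le0$. If $\varepsilon=0$, then $A=0$ and this is clear. Otherwise $\varphi$ is affine between consecutive multiples of $4\varepsilon$. We have $\varphi(0)<0$, and for every integer $l\ge1$,
\[
\varphi(4l\varepsilon)=\big(\sigma(4l-1)-(k-1)-4l(l-1)\big)\varepsilon\le0 .\qedhere
\]
\end{proof}

\begin{corollary}
For $3\le k\le7$, both algorithms have ratio exactly $\frac73-\frac4{3k}$. For $k\ge3$, their ratio equals $R_2(k)$ if and only if $k\in\{3,4\}$.
\end{corollary}
\begin{proof}
The equalities follow from (\ref{small}) and Theorems~\ref{lower} and~\ref{upper}. For $k\ge5$, the minimum in $R_2(k)$ is not attained at $l=1$, and every other term increases strictly with $\beta$. Hence $R_4(k)<R_2(k)$.
\end{proof}

\subsection{A lower bound for every run and every partition}
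Theorem~\ref{lower} uses a particular run and the $k$ candidates of JITP. We now remove both restrictions.

\begin{definition}
A solution \emph{splits} an RPP tour $H$ if the customers of each route are consecutive in the cyclic order of $H$. A route may serve its customers in any order and in any directions.
\end{definition}

\begin{theorem}\label{robust}
For every sufficiently large $k$ and each case below, there is an instance on which, in every run, every solution that splits $H$ costs at least $\big(\frac52-\frac\kappa{\sqrt k}-O(\frac1k)\big)\OPT$.
\begin{enumerate}
\item[(a)] $H=H_1$ and $\kappa=1/\sqrt2$.
\item[(b)] $H$ is either of $H_1,H_2$, and $\kappa=1$.
\item[(c)] $H$ is either of $H_1,H_2$, the instance is a CVRP instance, and $\kappa=\sqrt2$.
\end{enumerate}
\end{theorem}

The instances are arranged in layers. A good route passes through all layers, whereas $H$ changes layer only rarely.

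\textbf{The construction.} Let $(s,\mu)$ be $(2,1)$, $(1,1)$ and $(1,2)$ in cases (a), (b) and (c), respectively, so that $\kappa=\sqrt{\mu/s}$. Put $l=\lceil\sqrt{k/(4s\mu)}\,\rceil$ and $\eta=1/k$. We assume that $l\ge2$ and $2\mu l<k$. Define
\[
w_1=w_{l+1}=1,\qquad w_i=s\ \ (2\le i\le l),\qquad Y_i=2\sum_{j<i}w_j,\qquad L=Y_{l+1}+1 .
\]
Let $N$ be a large integer. We write $O_k(1)$ for quantities bounded independently of $N$ and of the run.

Besides $o$, the network has nodes $u_{i,j}$ and $v_{i,j}$ for $i\in[l]$ and $j\in[2N]$, \emph{peaks} $u_{l+1,n}$ for $n\in[N]$, and \emph{hubs} $g_1,\dots,g_{l+1}$. Write $v_{0,j}=o$. For $i\in[l]$, $j\in[2N]$ and $n\in[N]$, it has
\begin{itemize}
\item \emph{streets} $u_{i,j}v_{i,j}$ of length $r_i=w_i+w_{i+1}-1$;
\item \emph{links} $v_{i-1,j}u_{i,j}$ and $v_{l,j}u_{l+1,\lceil j/2\rceil}$ of length $1+\eta$;
\item \emph{spokes} $g_iv_{i,j}$ and $g_{l+1}u_{l+1,n}$ of length $1$;
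\item \emph{chords} $u_{i,j}u_{i,j'}$ of length $2w_i$, for all $j'\ne j$.
\end{itemize}
If $\mu=1$, each street is a customer. If $\mu=2$, each end of each street holds a point customer instead. Each peak holds $k-2\mu l$ point customers, and each hub holds one. For $i\in[l+1]$, \emph{layer} $i$ consists of $g_i$ and all nodes with first index $i$. Layer $0$ is $\{o\}$. Nodes in different layers are at distance at least $1+\eta$. The $u$-nodes include the peaks.

\begin{lemma}\label{dist}
Every street is a shortest path. Give the $u$-nodes of layer $i\ge1$ the weight $\omega=w_i$ and its $v$-nodes the weight $\omega=1$. For distinct weighted nodes $p,q$, the following hold.
\begin{enumerate}
\item[(1)] If $p$ is in layer $i$, then $h(p)\ge Y_i+\omega(p)$.
\item[(2)] If $p,q$ are $u$-nodes of different layers, then $c(p,q)\ge\omega(p)+\omega(q)+\eta$.
\item[(3)] If $p,q$ are in the same layer and are not the ends of one street, then $c(p,q)\ge\omega(p)+\omega(q)$.
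\end{enumerate}
\end{lemma}
\begin{proof}
Set $z(o)=0$, $z(u_{i,j})=Y_i+w_i+i\eta$ and $z(v_{i,j})=z(u_{i,j})+r_i$. Give each hub the value of its neighbors. Then $z$ changes along each street and link by exactly its length, and it is constant along spokes and chords. Hence $c(p,q)\ge|z(p)-z(q)|$. This proves the first assertion and (1). It also proves (2), since $Y_{i'}-Y_i\ge2w_i$ for $i<i'$.

For (3), consider a path between $p$ and $q$, both in layer $i$. If it uses a chord of layer $i$, its length is at least $2w_i$, which suffices. Otherwise it has at least two edges, which suffices when $w_i=1$. If $w_i=2$, then $2\le i\le l$, and the path can leave $u_{i,j}$ only for $v_{i-1,j}$ or $v_{i,j}$. Removing one edge at each end that is a $u$-node therefore leaves a path between two distinct $v$-nodes. No two $v$-nodes are adjacent, so the whole path has at least $\omega(p)+\omega(q)$ edges.
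\end{proof}

The following lemma is proved in Section~\ref{deferred}.

\begin{lemma}\label{layers}
In every run, only $O_k(1)$ pairs of consecutive customers of $H_1$ lie in different layers. If $s=1$, the same holds for $H_2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{robust}]
A route can go to the $n$-th peak along the streets with $j=2n-1$ and return along those with $j=2n$. It serves $k$ customers. Serving the hubs separately, we get
\begin{equation}\label{optlayers}
\OPT\le N\big(2L+2(l+1)\eta\big)+O_k(1).
\end{equation}

Now consider a solution that splits $H$. Call a route \emph{pure} if its customers lie in one layer and none is at a hub. By Lemma~\ref{layers}, pure routes serve all but $O_k(1)$ customers. We divide the cost of each pure route equally among its customers.

\textbf{Case 1: a pure route with $t$ customers in layer $i\le l$.} If $\mu=1$, parts (1) and (3) of Lemma~\ref{dist} show that it costs at least $2Y_i+t(r_i+w_i+1)$. If $\mu=2$, then $r_i=w_i=1$. Consecutive customers are at distance at least $2$, except for at most $t/2$ pairs at distance $1$. The route then costs at least $2(Y_i+1)+2(t-1)-t/2=2Y_i+3t/2$.

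In both situations, each customer pays at least $2Y_i/k+(r_i+w_i+1)/\mu$. The layer has $2\mu N$ customers outside its hub. Moreover,
\[
\sum_{i=1}^l(r_i+w_i+1)=3\sum_{i=1}^lw_i=\frac32(L-1),\qquad
\sum_{i=1}^lY_i=(l-1)\big(s(l-2)+2\big)\ge s(l-1)^2 .
\]
So layers $1,\dots,l$ pay at least $N\big(3(L-1)+4s\mu(l-1)^2/k\big)-O_k(1)$.

\textbf{Case 2: a pure route in layer $l+1$.} If it visits one peak, it costs at least $2L$ and serves at most $k-2\mu l$ customers. Otherwise it costs at least $2L+2$ and serves at most $k$ customers. So this layer pays at least
\[
N\min\big\{2L,\ (2L+2)(1-2\mu l/k)\big\}-O_k(1).
\]

By the choice of $l$, we have $4s\mu l^2=k+O(\sqrt k)$ and $L=2sl+O(1)=\sqrt k/\kappa+O(1)$. Hence
\[
\frac{4s\mu(l-1)^2}k=1+O(k^{-1/2}),\qquad(2L+2)\frac{2\mu l}k=2+O(k^{-1/2}).
\]
The solution therefore costs at least $N\big(5L-2-O(k^{-1/2})\big)-O_k(1)$. By (\ref{optlayers}), for large enough $N$ its ratio is at least
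\[
\frac{5L-2-O(k^{-1/2})}{2L+O(k^{-1/2})}=\frac52-\frac1L-O\Big(\frac1k\Big)=\frac52-\frac\kappa{\sqrt k}-O\Big(\frac1k\Big).\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{layers}}\label{deferred}
Call an edge \emph{crossing} if its ends lie in different layers. Between consecutive customers in different layers, the Euler tour uses a crossing edge. It therefore suffices to show that the Eulerian multigraph has $O_k(1)$ crossing edges.

We use the following property of every minimum spanning tree: for each $\tau$, its edges of cost at most $\tau$ connect every component of the graph of all edges of cost at most $\tau$. We apply it to $T^*$ after contracting $E^*$, and to $F$ after contracting $E^*\cup M$.

\textbf{The tree $T^*$.} The components formed by the customers and the edges of cost at most $1$ are exactly the $l+2$ layers. So $T^*$ has $l+1$ crossing edges, and each of its other edges is a customer or costs at most $1$. Taking $\tau=0$ shows that the vertices at each node are connected by null edges of $T^*$.

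Two nodes at distance $1$ are the ends of a spoke or a street. In each layer, the spokes and streets form a tree on the nodes. Thus, apart from null and crossing edges, $T^*$ consists of exactly one copy of each spoke and each street.

Call a node \emph{exceptional} if it is $o$, a hub, or an end of a crossing edge of $T^*$. Call the other nodes \emph{regular}. Exceptional nodes hold $O_k(1)$ vertices in total. Exactly one tree edge leaves a regular $u$-node, and exactly two leave a regular $v$-node. So the number of odd-degree vertices is odd at a regular $u$-node and even at a regular $v$-node. If $s=2$, a regular $v$-node holds a single vertex, and hence no odd-degree vertex.

\textbf{The matching $M^*$.} Let $\pi=\omega$ on the regular $u$-nodes and $\pi=0$ elsewhere, and put $\Pi=\sum_p\pi(p)$.

We first construct a cheap matching. Pair odd-degree vertices at the same node as far as possible. Then pair the remaining vertices at regular $u$-nodes within each layer, as far as possible. Such a pair in layer $i$ costs at most $2w_i$, by a chord or two spokes. Only $O_k(1)$ vertices remain, and the network has diameter $O_k(1)$. Therefore
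\begin{equation}\label{up}
c(M^*)\le\Pi+O_k(1).
\end{equation}

Next, consider a non-null edge of $M^*$ between regular nodes $p$ and $q$. We claim that it costs at least $\pi(p)+\pi(q)$, and at least $\eta$ more if it is crossing. If both ends are $u$-nodes, this is Lemma~\ref{dist}. Otherwise one end is a regular $v$-node holding an odd-degree vertex. Then $s=1$ and $\pi(p)+\pi(q)\le1$, so the claim holds again.

Some edge of $M^*$ leaves every regular $u$-node, and only $O_k(1)$ edges of $M^*$ have an exceptional end. If $M^*$ has $b$ crossing edges, it follows that $c(M^*)\ge\Pi+\eta b-O_k(1)$. With (\ref{up}), this gives $b=O_k(1)$, which proves the assertion for $H_1$.

\textbf{The sets $M$ and $F$ when $s=1$.} If $\mu=2$, then $E^*$ is a perfect matching of cost zero, so $M$ has no crossing edge. If $\mu=1$, each of the $4Nl$ ends of streets holds a single vertex. Assign $\frac12$ to each of these nodes and $0$ to all others. A non-null edge costs at least the sum of the values at its ends, and a crossing edge costs at least $\eta$ more. So a perfect matching of $V$ with a crossing edge costs more than $2Nl=c(E^*)$. Again $M$ has no crossing edge.

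The components formed by $E^*\cup M$ and the edges of cost at most $1$ are thus the layers. Hence $F$ has exactly $l+1$ crossing edges, which proves the assertion for $H_2$. \qed

\section{A Note on Vehicle Routing}
\citet{ZXb} proved that, on a CVRP instance, iterated partitioning of a tour of cost at most $\MST+\frac12\OPT$ gives a solution of cost at most $R^V(k)\cdot\OPT$; see also \citet[Remark~1]{ZXa}. Together with Theorem~\ref{robust}(c), this shows that the ratio for CVRP is $\frac52-\sqrt{2/k}+O(\frac1k)$ under every tie-breaking rule, for iterated and for optimal partitioning.

With worst-case tie-breaking, we can determine the ratio of iterated partitioning exactly. We use the zigzag idea of \citet{CN}.

\begin{theorem}\label{cvrp}
For every $k\ge3$, the ratio of JITP applied to $H_1$ on CVRP instances is exactly $R^V(k)$. Moreover, $R^V(k)<R_8(k)$.
\end{theorem}
\begin{proof}
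Fix a minimizer $l$ for $R^V(k)$ with $2l\le k$. A \emph{strip} has nodes $u_0=o,u_1,\dots,u_{2l-1}$ and unit edges $u_iu_j$ for $1\le|i-j|\le2$. Thus $h(u_j)=\lceil j/2\rceil$. Put one point customer at each of $u_1,\dots,u_{2l-2}$, and $k-2l+2$ at $u_{2l-1}$. Going out through the odd indices and back through the even ones serves these $k$ customers at cost $2l$. They contribute $kl-l(l-1)$ to $\delta(E^*)$.

Take $2k$ strips that share only $o$, and group them in pairs. Add one point customer at $o$ to the first strip of each pair. In each strip, take a path from $v_0$ through its customers in order of increasing index. These paths form a minimum spanning tree, since they use one unit edge per node other than $o$ and otherwise only null edges.

The odd-degree vertices are the $2k$ far ends of the paths, and any two are at distance $2l$. Match the two ends in each pair. Let the tour go out along the first strip and back along the second, one pair after another. It costs $3l-1$ per strip, and $(\gamma_j)$ has period $2k+1$. By Lemma~\ref{jitp}, the ratio is at least
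\[
\frac{\frac2k\big(kl-l(l-1)\big)+\frac{k-1}k(3l-1)}{2l}=\frac{5k-3}{2k}-\frac{2l(l-1)+k-1}{2kl}=R^V(k).
\]
This matches the upper bound quoted above.

Finally, for the same $l$, the inequality $\frac{8l(l-1)+k-1}{4l-1}<\frac{2l(l-1)+k-1}l$ is equivalent to $2l(l-1)<(3l-1)(k-1)$. This holds because $2l\le k$. Hence $R^V(k)<R_8(k)$.
\end{proof}

\section{Conclusion}
The guarantee $\frac52-\Theta(\frac1{\sqrt k})$ of \citet{ZXa} has the right order for the tours $H_1$ and $H_2$, however ties are broken and however the tours are partitioned. With worst-case tie-breaking and JITP, we determined the ratio for $3\le k\le7$ and placed the coefficient of $1/\sqrt k$ between $\frac12$ and $\frac1{\sqrt2}$. The exact coefficient, and the exact ratio for $k\ge8$, remain open.

\end{document}
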